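\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{assumption}{assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sb}{S_{\scriptscriptstyle\blacksquare}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}

\title{Short Proofs by Conditioning for Survival Models\\ with Right-Censored Reporting Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
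\maketitle

\begin{abstract}
In many survival studies, an event enters the data only if it is reported before follow-up ends.
For this scheme, Shikuri and Fujisawa proved that the likelihood estimator is consistent without administrative censoring, with it, and after transfer from another cohort.
They also bounded the error of an approximate estimating equation for the transfer step.
In this study, we give shorter proofs of these results.
Conditioning on the end of follow-up reduces all three consistency statements to the fact that a triangle and its complement have total probability one, so the distribution of the observed data is never derived.
Conditioning on the reporting delay expresses the approximation error as a covariance, which can be bounded in a few lines.
The second argument also removes an assumption and replaces the order estimate by an inequality with the optimal constant $1$.
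\end{abstract}

\section{Introduction}
\label{intro}
Likelihood methods for censored event times usually leave the censoring distribution unspecified \citep{Kalbfleisch}.
Their consistency is commonly shown along the lines of \citet{Wald}: the true parameter is the only maximizer of the expected objective, and regularity conditions pass this property to the estimator.
The part specific to an observation scheme is the first of these steps.

Reporting delays complicate the likelihood, because an individual with no report may or may not have experienced the event.
The contribution of such an individual contains a convolution of the event and delay distributions.
\citet{Buchardt} treated this scheme within multistate models, using two-step estimation and an approximate likelihood.
\citet{SF} estimated the two distributions jointly.
Their central result is the consistency of this estimator, which they state without administrative censoring (their Theorem~1), with it (their Theorem~2), and for a two-stage transfer procedure (their Theorem~4).
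The proof obtains the observed-data densities by differentiating iterated integrals and then applies Jensen's inequality to them.
Administrative censoring creates an atom and calls for a second derivation.
Their most demanding calculation concerns the error of an approximate estimating equation (their Theorem~5).
There, a quotient of nested integrals is expanded, the integrals are split, and five resulting terms are estimated under a boundedness assumption.
We are not aware of other proofs of these theorems.

In this study, we prove all four statements by holding one latent time fixed.
Once the end of follow-up is fixed, the event time and the delay are observed exactly when they fall in a known triangle.
The likelihood ratio then visibly has mean one, whatever the censoring distribution, and consistency follows.
Once the delay is fixed, the probability of no report is an ordinary survival probability.
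Under proportional hazards, the convolution therefore becomes a moment generating function, and the approximation error becomes a covariance.
Both devices have classical precedents, which are credited in \Cref{related}.
Complete proofs are given in \Cref{proofs}, and they use no result from \citep{SF}.

\section{Consistency under Right-Censored Reporting Delays}
\label{consistency}
This section recalls the model of \citep{SF} and states the consistency theorem for a single domain.

\subsection{Problem Setting}
\label{setting}
Let $T_1$ be the event time, $T_2$ the reporting delay, and $C$ the censoring time.
Given covariates $X \sim P_X$, they are independent and have strictly positive densities $f_1, f_2, f_c$ on $[0,\infty)$, with survival functions $S_1, S_2, S_c$.
The pair $(f_1,f_2)$ is indexed by a real vector $\bt = (\bt_1,\bt_2) \in \Theta$, whose true value is $\bt^*$.
The administrative censoring time is $\tau \in [0,\infty]$, where $\tau = \infty$ means that there is no administrative censoring.
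Follow-up thus ends at $K \coloneqq \min\{C,\tau\}$.
A record consists of $X$, the time $Y \coloneqq \min\{T_1+T_2, K\}$, the indicator $V \coloneqq \mathbb{I}(T_1+T_2 \le K)$, and, only when $V=1$, the event time $Z = T_1$.

From $n$ independent and identically distributed records, the estimator $\hat{\bt}$ is obtained as a maximizer of
\begin{align}
\label{objective}
\mathcal{E}(\bt) \coloneqq \sum_{i:\, v_i = 0} \log \Sb(y_i \mid \bx_i; \bt) + \sum_{i:\, v_i = 1} \log \bigl(f_1(z_i \mid \bx_i; \bt_1) f_2(y_i - z_i \mid \bx_i; \bt_2)\bigr),
\end{align}
where $\Sb(y \mid \bx) \coloneqq S_1(y \mid \bx) + \int_0^y f_1(t \mid \bx) S_2(y-t \mid \bx)\,dt > 0$.
The two terms of $\Sb$ are the conditional probabilities of $\{T_1 > y\}$ and $\{T_1 \le y < T_1+T_2\}$.
Hence
\begin{align}
\label{complement}
\Sb(y \mid \bx; \bt) = \Pr\nolimits_{\bt}(T_1 + T_2 > y \mid X = \bx) = 1 - \int_{\Delta_y} p_{\bt}(\bm{t} \mid \bx)\,d\bm{t},
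\end{align}
where $p_{\bt}(\bm{t} \mid \bx) \coloneqq f_1(t_1 \mid \bx; \bt_1) f_2(t_2 \mid \bx; \bt_2)$ and $\Delta_y \coloneqq \{\bm{t} \in [0,\infty)^2 : t_1 + t_2 \le y\}$.
With $\bm{T} \coloneqq (T_1,T_2)$, a generic summand of \Cref{objective} is $\log L_{\bt}$, where
\begin{align}
\label{single}
L_{\bt} \coloneqq
\begin{cases}
p_{\bt}(\bm{T} \mid X) & (\bm{T} \in \Delta_K), \\
\Sb(K \mid X; \bt) & (\bm{T} \notin \Delta_K).
\end{cases}
\end{align}
We take $\log L_{\bt}$ to be integrable under the true distribution and write $M(\bt) \coloneqq \E[\log L_{\bt}]$.

Uniform convergence and conditions for the consistency of maximizers are standing hypotheses in Section~2 of \citep{SF}.
We make the same hypotheses and spell them out in their usual form.
Throughout, the estimators are assumed to exist.
A random objective $\hat{Q}$ is called \emph{regular with limit $Q$} if the following hold:
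\begin{enumerate}
\item[(R1)] $\sup_{u} |\hat{Q}(u) - Q(u)| \xrightarrow{p} 0$ as the sample size grows.
\item[(R2)] If $Q$ has a unique maximizer $u_0$, then $\sup_{\|u - u_0\| \ge \eta} Q(u) < Q(u_0)$ for every $\eta > 0$.
\end{enumerate}
These conditions do not say where $Q$ is maximized or that its maximizer is unique; both facts remain to be proved.
\Cref{sufficient} recalls familiar sufficient conditions for regularity.

\subsection{Consistency of the Estimator}
\label{single_domain}
The observation scheme enters the consistency proofs only through the next lemma.
Here and below, ``almost everywhere on $\Delta_\tau$'' means for Lebesgue-almost every $\bm{t} \in \Delta_\tau$ and $P_X$-almost every $\bx$.
\begin{lemma}
\label{key}
Let $\tau \in [0,\infty]$.
If $M(\bt) \ge M(\bt^*)$, then $p_{\bt} = p_{\bt^*}$ almost everywhere on $\Delta_\tau$.
\end{lemma}
To pass from densities to parameters, we use Assumptions~1 and~3 of \citep{SF}, which are needed only at the true value.
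\begin{assumption}
\label{id_full}
No $\bt \ne \bt^*$ satisfies both $f_1(t \mid \bx; \bt_1) = f_1(t \mid \bx; \bt_1^*)$ and $f_2(t \mid \bx; \bt_2) = f_2(t \mid \bx; \bt_2^*)$ for Lebesgue-almost every $t \ge 0$ and $P_X$-almost every $\bx$.
\end{assumption}
\begin{assumption}
\label{id_window}
No $\bt \ne \bt^*$ satisfies $p_{\bt} = p_{\bt^*}$ almost everywhere on $\Delta_\tau$.
\end{assumption}
\begin{theorem}[Theorems~1 and~2 of \citep{SF}]
\label{main}
Let $n^{-1}\mathcal{E}$ be regular with limit $M$.
Suppose that either $\tau = \infty$ and \Cref{id_full} holds, or $\tau < \infty$ and \Cref{id_window} holds.
Then $\hat{\bt} \xrightarrow{p} \bt^*$ as $n \to \infty$.
\end{theorem}
Because the proof conditions on $K$, the atom of $K$ at $\tau$ needs no separate treatment.
For the same reason, the density $f_c$ is never used: it is enough that $\Pr(C \ge t \mid X) > 0$ for all $t < \tau$.

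\section{Transfer Learning under Administrative Censoring}
\label{transfer}
\Cref{id_window} can fail when $\tau$ is small.
The remedy of \citep{SF} is to estimate part of the parameter from another cohort.
This section treats the consistency of that procedure and the accuracy of its approximate second stage.

\subsection{Transfer Setting}
\label{two_stage_setting}
Subscripts $s$ and $t$ refer to a source domain without administrative censoring and a target domain with $\tau < \infty$.
Rearrange the parameter as $\bt = (\ba,\bb)$, where $\ba$ collects the transferred coordinates of $\bt_1$ and $\bt_2$.
The first stage maximizes $\mathcal{E}_s$ and retains the component $\hat{\ba}$ of the maximizer.
The second stage takes a maximizer $\hat{\bb}$ of $\mathcal{E}_t(\hat{\ba}, \cdot)$.
We denote the true target-domain parameter by $(\ba^*,\bb^*)$.

The regularity conditions are those invoked in the proof of Theorem~4 of \citep{SF}.
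Namely, $n_s^{-1}\mathcal{E}_s$ and $n_t^{-1}\mathcal{E}_t(\ba^*,\cdot)$ are regular with limits $M_s$ and $M_t(\ba^*,\cdot)$, and the target objective is continuous in $\ba$ in the following sense:
\begin{enumerate}
\item[(R3)] If $\hat{\ba} \xrightarrow{p} \ba^*$, then $\sup_{\bb} n_t^{-1} |\mathcal{E}_t(\hat{\ba},\bb) - \mathcal{E}_t(\ba^*,\bb)| \xrightarrow{p} 0$ as $n_s, n_t \to \infty$.
\end{enumerate}
The transfer condition is their Assumption~4, again required only at the true value.
\begin{assumption}
\label{id_transfer}
The true value of $\ba$ in the source domain is also $\ba^*$.
In the target domain, no $\bb \ne \bb^*$ satisfies $p_{(\ba^*,\bb)} = p_{(\ba^*,\bb^*)}$ almost everywhere on $\Delta_\tau$.
\end{assumption}
\begin{theorem}[Theorem~4 of \citep{SF}]
\label{two_stage}
Suppose that the above regularity conditions and \Cref{id_transfer} hold, and that the source domain satisfies \Cref{id_full}.
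Then $(\hat{\ba},\hat{\bb}) \xrightarrow{p} (\ba^*,\bb^*)$ as $n_s, n_t \to \infty$.
\end{theorem}

\subsection{Approximation for Parametric Proportional Hazards Models}
\label{approximation}
Now let the hazard of $T_1$ in the target domain be $h_b(t \mid \bx)\phi(\bx;\bg)$.
The baseline $h_b$ and the delay survival function $S_2$ are held at their first-stage estimates.
We assume that $h_b$ is nonnegative and bounded on bounded time intervals, and that $\phi$ is positive and differentiable in $\bg$.
The target records are regarded as fixed and are numbered so that $v_i = 0$ exactly for $i \le m$.
Write $\phi_i \coloneqq \phi(\bx_i;\bg)$, and let $\nabla$ denote the gradient in $\bg$.

The exact score is $\bm{\zeta}_0(\bg) \coloneqq \nabla \mathcal{E}_t$.
To avoid evaluating $\Sb$ repeatedly, \citet{SF} replace it by
\begin{align}
\label{approx_score}
\tilde{\bm{\zeta}}(\bg) \coloneqq \sum_{i=1}^n (v_i - \phi_i \tilde{r}_i) \nabla \log \phi_i,
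\quad
\tilde{r}_i \coloneqq
\begin{cases}
\int_0^{y_i} h_b(t \mid \bx_i)\bigl(1 - S_2(y_i - t \mid \bx_i)\bigr)dt & (v_i = 0), \\
\int_0^{z_i} h_b(t \mid \bx_i)\,dt & (v_i = 1).
\end{cases}
\end{align}
They measure the error through $\nu_i \coloneqq \phi_i \sup_{0 \le t \le y_i} h_b(t \mid \bx_i)$ and the solution $\delta_i \in [0,y_i]$ of
\begin{align}
\label{delta}
\delta_i = \int_{\delta_i}^{y_i} e^{\nu_i t} S_2(t \mid \bx_i)\,dt.
\end{align}
This solution exists and is unique, since the right-hand side decreases continuously to $0$ as $\delta_i$ runs from $0$ to $y_i$.
Let $\bm{\pi}_i \coloneqq |\nabla \log \phi_i|$, with absolute values and inequalities of vectors taken componentwise.
\begin{theorem}
\label{error}
For every $\bg$, there are scalars $\varepsilon_1,\dots,\varepsilon_m$ such that
\begin{align}
\label{decomposition}
\bm{\zeta}_0(\bg) - \tilde{\bm{\zeta}}(\bg) = \sum_{i=1}^m \varepsilon_i \nabla \log \phi_i,
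\qquad 0 \le \varepsilon_i \le \nu_i^2 \delta_i y_i.
\end{align}
In particular, if $\bm{\zeta}_0(\hat{\bg}) = \bm{0}$ and $\nu_i, \delta_i, \bm{\pi}_i$ are evaluated at $\hat{\bg}$, then
\begin{align}
\label{bound}
|\tilde{\bm{\zeta}}(\hat{\bg})| \le \sum_{i=1}^m \nu_i^2 \delta_i y_i \bm{\pi}_i.
\end{align}
\end{theorem}
Theorem~5 of \citep{SF} asserts that $\tilde{\bm{\zeta}}(\hat{\bg}) = \mathcal{O}(\sum_{i=1}^m \nu_i^2 \delta_i y_i \bm{\pi}_i)$ when the products $\nu_i y_i$ have a common bound, and the constant in its proof grows exponentially with that bound.
\Cref{bound} gives this conclusion with no condition on $\nu_i y_i$.
Moreover, \Cref{decomposition} holds away from the root and gives the sign of each coefficient.
The constant cannot be lowered.
\begin{proposition}
\label{sharp}
For every $c < 1$, there are a model and a dataset for which \Cref{bound} fails when its right-hand side is multiplied by $c$.
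\end{proposition}

\section{Conclusion}
This study reproved the consistency and approximation theorems of \citep{SF} by reading the convolution in the likelihood as the probability $\Pr(T_1+T_2>y)$.
Fixing the end of follow-up yields consistency with and without administrative censoring from one lemma.
Fixing the delay yields the approximation bound, with one assumption fewer and an optimal constant.
The consistency results still rest on regularity conditions and on a correctly specified model, as the original ones do.
The expectation-maximization algorithm and the covariance expansion of \citep{SF} were not revisited.

\newpage
\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Notations}
\begin{center}
\begin{tabular}{c|l}
\toprule
Notation & \multicolumn{1}{c}{Description} \\
\midrule
$\bm{T}$, $p_{\bt}$ & the pair $(T_1,T_2)$ and its conditional density $f_1 f_2$ \\
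$K$ & the end of follow-up, $\min\{C,\tau\}$ \\
$\Delta_y$ & the triangle $\{\bm{t} \in [0,\infty)^2 : t_1+t_2 \le y\}$ \\
$\Sb(y \mid \bx)$ & the probability that no report has arrived by time $y$ \\
$L_{\bt}$ & the likelihood factor of one record \\
$\mathcal{E}$, $M$ & the sample objective and the expectation of one summand \\
$\ba$, $\bb$ & the transferred and remaining coordinates of $\bt$ \\
$\bm{\zeta}_0$, $\tilde{\bm{\zeta}}$ & the exact and approximate second-stage scores \\
$m$ & the number of target records without a report \\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}
\label{related}

\subsection{Consistency with Coarsened Data}
Our consistency proof shares with \citep{SF} the classical outline of \citet{Wald}, an information inequality followed by a comparison of maximizers; see also Theorem~5.7 and Lemma~5.35 of \citep{Vaart}.
The simplification lies in how the information inequality is reached.
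It dispenses with the density formulas in Lemmas~1 and~2 of \citep{SF} and with the distinction between finite and infinite $\tau$.
Treating an independent censoring time as fixed is the idea behind ignorable coarsening \citep{Heitjan}.
\citet{Commenges} develop that idea in terms of conditional likelihood ratios, which have conditional mean one.

\subsection{Approximate Scores and Exponential Tilting}
The score $\tilde{\bm{\zeta}}$, the fixed point $\delta_i$, and the form $\nu_i^2\delta_i y_i$ of the error are due to \citep{SF}.
Hazards weighted by reporting probabilities also underlie the Poisson approximation of \citet{Buchardt}, who bound its error at the level of hazards.
Writing a mixed survival probability as a Laplace transform, whose logarithmic derivative is a tilted mean, is standard for frailty models \citep{Vaupel,Hougaard}.
In our argument the reporting delay supplies the mixing variable.
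The coefficient $\varepsilon_i$ turns out to be the symmetrized Kullback--Leibler divergence between a distribution and its exponential tilt, and \Cref{range} below is an elementary inequality of reverse Pinsker type \citep{Sason,Binette}.

\section{Proofs}
\label{proofs}

\subsection{Proof of \texorpdfstring{\Cref{key}}{Lemma 1}}
Put $R \coloneqq L_{\bt}/L_{\bt^*}$.
Given $(X,K)$, the pair $\bm{T}$ has density $p_{\bt^*}(\cdot \mid X)$ and misses $\Delta_K$ with probability $\Sb(K \mid X;\bt^*)$.
The denominator of $R$ therefore cancels in both cases of \Cref{single}, and \Cref{complement} gives
\begin{align}
\E[R \mid X, K] = \int_{\Delta_K} p_{\bt}(\bm{t} \mid X)\,d\bm{t} + \Sb(K \mid X; \bt) = 1.
\end{align}
Hence $\E[R - 1 - \log R] = M(\bt^*) - M(\bt) \le 0$.
Since $r - 1 - \log r > 0$ for all positive $r \ne 1$, we have $R = 1$ almost surely.
In particular, $p_{\bt}(\bm{T} \mid X) = p_{\bt^*}(\bm{T} \mid X)$ almost surely on $\{V = 1\}$.
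Given $X=\bx$, the law of $\bm{T}$ restricted to this event has density $p_{\bt^*}(\bm{t} \mid \bx) \Pr(C \ge t_1+t_2 \mid X = \bx) > 0$ on $\Delta_\tau$.
Consequently, $p_{\bt} = p_{\bt^*}$ almost everywhere on $\Delta_\tau$.
\qed

\subsection{Proof of \texorpdfstring{\Cref{main}}{Theorem 1}}
When $\tau = \infty$, \Cref{id_full} implies \Cref{id_window}, because $f_1$ and $f_2$ are the marginals of $p_{\bt}$ on $\Delta_\infty = [0,\infty)^2$.
In both cases, \Cref{key} thus shows that $\bt^*$ is the unique maximizer of $M$.
From $\mathcal{E}(\hat{\bt}) \ge \mathcal{E}(\bt^*)$ and (R1), we obtain
\begin{align}
\label{argmax}
M(\bt^*) - M(\hat{\bt}) \le 2 \sup_{\bt} \bigl|n^{-1}\mathcal{E}(\bt) - M(\bt)\bigr| \xrightarrow{p} 0.
\end{align}
For each $\eta > 0$, (R2) bounds the left-hand side below by a positive constant on the event $\|\hat{\bt} - \bt^*\| \ge \eta$.
The probability of this event therefore tends to zero.
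\qed

\subsection{Proof of \texorpdfstring{\Cref{two_stage}}{Theorem 2}}
\Cref{main} in the source domain gives $\hat{\ba} \xrightarrow{p} \ba^*$.
By (R1) and (R3), $n_t^{-1}\mathcal{E}_t(\hat{\ba},\cdot)$ then converges uniformly in probability to $M_t(\ba^*,\cdot)$.
By \Cref{key} and \Cref{id_transfer}, this limit has the unique maximizer $\bb^*$.
The inequality in \Cref{argmax}, written for these two functions of $\bb$, and (R2) give $\hat{\bb} \xrightarrow{p} \bb^*$.
\qed

\subsection{Proof of \texorpdfstring{\Cref{error}}{Theorem 3}}
\label{error_proof}
We compare the scores record by record, dropping $i$ and $\bx_i$ from the notation.
Let $H(t) \coloneqq \int_0^t h_b(u)\,du$, so that $S_1 = e^{-\phi H}$.
A reported record contributes $\nabla(\log\phi - \phi H(z)) = (1 - \phi\tilde{r})\nabla\log\phi$ to both scores.
It remains to treat an unreported record.

Let $T_2$ have survival function $S_2$, and take all expectations over $T_2$.
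Define
\begin{align}
D \coloneqq \min\{T_2, y\}, \qquad U \coloneqq \phi \int_{y-D}^{y} h_b(t)\,dt, \qquad \mu \coloneqq \E[e^U], \qquad G \coloneqq e^U/\mu.
\end{align}
Then $0 \le U \le \nu D \le \nu y$ and $\E[G] = 1$.
Conditioning on $T_2$ in \Cref{complement} and applying Fubini's theorem give, respectively,
\begin{align}
\Sb(y) &= \E[S_1(y - D)] = e^{-\phi H(y)}\mu, \\
\E[U] &= \phi\int_0^y h_b(t) S_2(y-t)\,dt = \phi H(y) - \phi\tilde{r}.
\end{align}
Since $U$ is bounded and proportional to $\phi$, we may differentiate under the expectation to get
\begin{align}
\label{score}
\phi\,\frac{\partial}{\partial\phi}\log\Sb(y) = -\phi H(y) + \E[UG] = -\phi\tilde{r} + \varepsilon,
\qquad \varepsilon \coloneqq \E[U(G-1)].
\end{align}
Multiplying by $\nabla\log\phi$ and summing over the records proves the identity in \Cref{decomposition}.

Next we bound $\varepsilon$.
As $U = \log G + \log\mu$, we have $\varepsilon = \E[(G-1)\log G] \ge 0$.
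Writing $u_+ \coloneqq \max\{u,0\}$, we also have
\begin{align}
\label{range}
\varepsilon \le \nu y\,\E[(G-1)_+],
\end{align}
so it suffices to show that $\E[(G-1)_+] \le \nu\delta$.
If $\mu \le e^{\nu\delta}$, then $G \ge e^{-\nu\delta} \ge 1 - \nu\delta$, and $\E[G]=1$ yields
\begin{align}
\E[(G-1)_+] = \E[(1-G)_+] \le \nu\delta.
\end{align}
If $\mu > e^{\nu\delta}$, then $(G-1)_+ = (e^U - \mu)_+/\mu \le (e^{\nu D} - e^{\nu\delta})_+$, and Fubini's theorem with \Cref{delta} yields
\begin{align}
\E[(G-1)_+] \le \E\int_\delta^y \nu e^{\nu t}\,\mathbb{I}(t < D)\,dt = \nu\int_\delta^y e^{\nu t} S_2(t)\,dt = \nu\delta.
\end{align}
This proves \Cref{decomposition}, and \Cref{bound} follows from the triangle inequality.
\qed

\subsection{Proof of \texorpdfstring{\Cref{sharp}}{Proposition 1}}
Take $\tau = 1$, $h_b \equiv 1$, and $\phi = e^\gamma$ with a scalar $\gamma$, so that $\pi_i = 1$.
For $\rho \in (0,1)$ and $k \ge 2$, let $S_2(t) = (1-\rho)e^{-kt} + \rho e^{-t/k}$.
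Consider an unreported record with $y = 1$ at $\gamma = -\log k$.
In the notation of \Cref{error_proof}, we have $\nu = 1/k$, $U = \nu D$, and $G - 1 = \nu(D - \E[D]) + \mathcal{O}(\nu^2)$ with an absolute constant.
As $k \to \infty$, $S_2$ converges boundedly to $\rho$ on $(0,1]$.
Hence $\E[D]$ and $\E[D^2]$ tend to $\rho$, and \Cref{delta} becomes $\delta = \rho(1-\delta) + o(1)$.
Therefore,
\begin{align}
\frac{\varepsilon}{\nu^2\delta y} = \frac{\operatorname{Var}(D) + \mathcal{O}(\nu)}{\delta} \longrightarrow \frac{\rho(1-\rho)}{\rho/(1+\rho)} = 1 - \rho^2.
\end{align}
Fix $\rho$ small and then $k$ large so that this ratio exceeds $c$.

It remains to make $\gamma$ a root of the exact score.
By \Cref{score}, the record contributes $-\kappa$ to $\zeta_0(\gamma)$, where $\kappa \coloneqq \nu\,\E[(1-D)G] \in (0,\nu)$.
Take $m = \lceil 1/\kappa \rceil - 1 \ge 1$ copies of it, and add one reported record with $z = (1 - m\kappa)/\nu \in (0,1)$ and $y \in (z,1)$.
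The added record contributes $1 - \nu z = m\kappa$.
Consequently, $\zeta_0(\gamma) = 0$, while $|\tilde{\zeta}(\gamma)| = m\varepsilon > c\sum_{i=1}^m \nu_i^2\delta_i y_i \pi_i$.
\qed

\section{Supplementary Theoretical Results}

\subsection{Sufficient Conditions for Regularity}
\label{sufficient}
The following remark is not needed for the proofs above.
Suppose that $\Theta$ is compact, that $\bt \mapsto \log L_{\bt}$ is almost surely continuous, and that $\E[\sup_{\bt \in \Theta}|\log L_{\bt}|] < \infty$.
For independent and identically distributed records, Lemma~2.4 of \citet{Newey} states that $M$ is then continuous and that $\sup_{\bt \in \Theta}|n^{-1}\mathcal{E}(\bt) - M(\bt)| \xrightarrow{p} 0$.
The second conclusion is (R1), and the first gives (R2) by compactness.
If the same conditions hold in the target domain with $\Theta$ a product of compact sets for $\ba$ and $\bb$, then (R1) and (R2) also hold on the section $\ba = \ba^*$.
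Condition (R3) follows from uniform convergence on $\Theta$ and the uniform continuity of $M_t$.

\end{document}
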